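\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{\bf The Bit Cost of Nested Distributed Gradient Methods\\ with Monotone Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits the NEAR-DGD+Q method of Berahas, Iakovidou and Wei needs to minimize a sum of smooth strongly convex functions to accuracy $\eps$. Their schedule sends $O(\log^3(1/\eps))$ bits per node and coordinate. We prove a lower bound of $\Omega(\log n\,\log^2(1/\eps)/\log\log(1/\eps))$ on every bounded-degree network whose size satisfies $\log^{15}(1/\eps)\le n\le\eps^{-1/16}$. It covers all predetermined consensus schedules, steplengths in $[0,1/L]$ and nondecreasing scalar quantizers. In the worst case, such tuning therefore saves at most a factor of order $\log\log(1/\eps)$. When each round is charged for its longest message, the bound extends to a general class of order-preserving methods with unlimited memory and polylogarithmically many gradient evaluations. For that class it is tight on expanders of size $\eps^{-c}$, $0<c\le 1/16$. We also show that nondecreasing quantizers tailored to the network, with decreasing steplengths, give exact $R$-linear convergence with a \emph{fixed} number of consensus steps, which in general is impossible without quantization. Finally, on regular expanders with uniform weights and $n\le1/\eps$, non-monotone quantizers reduce the cost for scalar problems of condition number two to $O(\log^2(1/\eps))$.
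\end{abstract}

\section{Introduction}

Consider $n\ge2$ nodes of a connected undirected network that cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The function $f_i$ is known only to node $i$. It is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and denote the solution by $x^\star$.

Nodes combine their estimates through a symmetric doubly stochastic \emph{consensus matrix} $\W$, whose positive entries are those on the diagonal and on the edges. Let $w_{\min}$ be its smallest positive entry, $\beta$ its second largest eigenvalue modulus, and $D$ the diameter of the network. We speak of \emph{expanders} when $w_{\min}$ and $1-\beta$ are bounded below by positive constants. Such networks have bounded degree and $D=\Theta(\log n)$. Logarithms are binary, and $\lambda=\log(1/\eps)$ throughout.

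Berahas, Iakovidou and Wei \cite{BIW} proposed NEAR-DGD+Q, in which every gradient step is followed by $t(k)$ rounds of quantized consensus. They proved $R$-linear convergence to $x^\star$ when $t(k)=k$ and the quantization error decays geometrically. Accuracy $\eps$ then takes $O(\lambda)$ iterations, each with $O(\lambda)$ rounds, each with $O(\lambda)$ bits per coordinate. We ask how much of this product $\lambda^3$ can be removed by better schedules and better quantizers. Four lines of research bear on the question:
\begin{enumerate}
\item \textbf{Nested methods} \cite{BBKW,BBW,IW} come with upper bounds for particular schedules. Ye et al.\ \cite{Ye} argue informally that about $\lambda^2$ rounds is the best that multiple consensus steps achieve without gradient tracking.
\item \textbf{Direct quantization of the iterates} with a fixed quantizer is known to leave an error \cite{NOOT,LD}. These results do not cover quantizers that are redesigned in every round.
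\item \textbf{Quantization of differences} preserves the linear rate of exact methods \cite{MSL,KKJRS,MSLee}. For fixed $\kappa$ and $\beta$, Michelusi, Scutari and Lee \cite{MSLee} use $O(\lambda)$ iterations and, on average, a constant number of bits per coordinate and iteration.
\item \textbf{General lower bounds} on bits \cite{TL,AK} and on rounds \cite{Scaman} are linear in $\lambda$. Recent work \cite{KKRY,YK} uses expanders to gain a factor $\log n$ in the number of rounds, for local functions that become much less smooth than their average as $n$ grows. Our local functions all have condition number at most two.
\end{enumerate}

We identify \emph{monotonicity} as the source of the cubic cost. For scalar problems and steplengths at most $1/L$, every operation of NEAR-DGD+Q preserves order. We prove that order-preserving methods (Definition~\ref{def:mono}) with polylogarithmically many gradient evaluations need
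\[
\Omega\Big(\frac{\lambda\log n}{\log\lambda}\Big)\ \text{ rounds whose messages have }\ \Omega(\lambda)\ \text{ bits}
\]
on every bounded-degree network with $\mathrm{poly}(\lambda)\le n\le\eps^{-1/16}$. The methods may be nonlinear and randomized, and may store their whole history. To our knowledge, no lower bound of this kind was known for NEAR-DGD+Q.

Three constructions delimit the result. On expanders in the above range, NEAR-DGD+Q with tailored monotone quantizers comes within a factor $O(\log\lambda)$ of the bound. When $n$ is a power of $1/\eps$, a monotone method with memory attains the bound, and on regular expanders with uniform weights, NEAR-DGD+Q with non-monotone quantizers beats it.

Section~\ref{sec:method} recalls NEAR-DGD+Q and Section~\ref{sec:mono} defines monotone methods. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the constructions, and Section~\ref{sec:final} lists what remains open. We first fix our conventions on quantization.

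\subsection{Monotone Quantizers and Bit Cost}

For an integer $b\ge1$, a \emph{$b$-bit quantizer} is a map $\Q:\R\to\R$ with at most $2^b$ values. It acts on vectors coordinatewise. It is \emph{monotone} if it is nondecreasing. We assume nothing about the position of its levels or the size of its error. Rounding up, down or to the nearest level is monotone for any finite set of levels. This includes rounding to a fixed number of significant digits over a finite exponent range. Stochastic rounding, $z\mapsto\Delta\lfloor z/\Delta+U\rfloor$ with saturation, is monotone for each value of the seed $U$.

Suppose that a method performs $T$ rounds and that the messages of round $\tau$ have at most $b_\tau$ bits per coordinate. Its \emph{bit cost} is
\[
B=\sum_{\tau=1}^T b_\tau .
\]
This is the communication time per coordinate over synchronous links of unit capacity. When all nodes use the same message length, as in \cite{BIW}, it is also the number of bits that each node sends per coordinate.

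\section{The NEAR-DGD+Q Method}\label{sec:method}

Let $\mathbf x$ stack the local estimates $x_i$, let $\bar x$ be their average, and let $\nabla\mathbf f(\mathbf x)$ stack the gradients $\nabla f_i(x_i)$. One round of quantized consensus is
\[
x_i\ \leftarrow\ \sum_{j=1}^n w_{ij}\,\Q_j[x_j],\qquad i=1,\dots,n .
\]
Writing $\mathcal W_\Q^{t}$ for $t$ such rounds, the method is
\begin{equation}\label{eq:near}
\mathbf x_{k+1}=\mathcal W_\Q^{t(k)}\big[\mathbf x_k-\alpha_k\nabla\mathbf f(\mathbf x_k)\big],\qquad t(k)\ge1,\quad 0\le\alpha_k\le 1/L .
\end{equation}
In \cite{BIW} the steplength is constant and the analyzed quantizers are uniform. We allow the steplength to vary, and we allow a different quantizer at every node and in every round. These choices and $\mathbf x_0$ may depend on the network, on $\eps$ and on the constants of the function class. They are made before the $f_i$ are seen. The quantizers may be random.

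\section{Monotone Methods}\label{sec:mono}

The lower bound already holds for a small class of problems.

\begin{assum}\label{as:F}
We have $p=1$, $\mu=1/2$, $L=1$ and $|f_i'(0)|\le2$ for every $i$. We denote this class of problems by $\F$.
\end{assum}

On $\F$ the map $\phi_i(x)=x-f_i'(x)$ is nondecreasing and $\frac12$-Lipschitz, and $|x^\star|\le4$.

\begin{defn}\label{def:mono}
A deterministic \emph{monotone method} is a fixed finite list of instructions and communication rounds. An instruction creates a real variable $v$ at a node $i$ from variables that this node already holds, in one of three ways:
\begin{enumerate}
\item[(i)] $v=F(v_1,\dots,v_m)$, where $F$ is $C^1$ and nondecreasing in every argument (constants are allowed);
\item[(ii)] $v=\Q[v_1]$, where $\Q$ is a monotone quantizer;
\item[(iii)] $v=\phi_i(y)$, in which case the variable $y$ is called a \emph{query}.
\end{enumerate}
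In round $\tau$ every node may send its neighbors one variable produced by a $b_\tau$-bit quantizer, or any one variable if $b_\tau=\infty$. The output $\hat x$ is formed as in (i) from the variables of all nodes, free of charge. A randomized monotone method is a random choice among such lists with the same $b_1,\dots,b_T$.
\end{defn}

A method \emph{solves $\F$ to accuracy $\eps$} if $|\hat x-x^\star|\le\eps$ with probability at least $1/2$ on every problem in $\F$.

Since $x-\alpha f_i'(x)=(1-\alpha)x+\alpha\phi_i(x)$, recursion \eqref{eq:near} with monotone quantizers is a monotone method. The output may be $\bar x_k$ or any local estimate. Other examples, with or without monotone quantization, are NEAR-DGD with several gradient steps \cite{BBW} of length at most $1$, and distributed gradient descent \cite{NO} with steplengths at most $\min_iw_{ii}$. Gradient tracking, quantization of differences and the error correction of \cite{IW} subtract one variable from another, and are not monotone.

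\section{Lower Bound Analysis}\label{sec:lower}

The idea is as follows. Raise all the maps $\phi_j$ by a narrow bump of height $h$ near $x^\star$. The solution moves by about $h$, and an accurate variable must follow it. By monotonicity, the bump at node $j$ moves the variable no more than raising $\phi_j$ by $h$ everywhere would. The latter change moves $x^\star$ by only $O(h/n)$, so on average it moves an accurate variable by only $O(h/n)$. Hence many nodes must have queried inside the bump, and most of them are far away. This delay recurs at every scale.

We compare these sensitivities in the manner of Russo's formula \cite{Russo}, and treat randomized methods by the usual averaging over a random instance.

\begin{assum}\label{as:size}
The method performs at most $q$ rounds and at most $q$ queries per node, where $q\ge\lambda$ is a positive integer. Put $R=(256q)^2$. The network has $n\le\eps^{-1/16}$ nodes, and $r\ge1$ is an integer such that every node has at most $n/R$ nodes at distance less than $r$.
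\end{assum}

Let $K=\lfloor\lambda/\log R\rfloor$. Since $R\le n\le 1/\eps$, we have $1\le K\le q$. Define
\[
\ell_k=R^{-k},\qquad h_k=\frac{\ell_k}{8K},\qquad \Lambda(z)=\cos^2(\pi z/2)\,\one\{|z|\le1\}.
\]
Take independent parameters $\xi_i$ and $u_{k,m}$, uniform on $[0,1]$. The random instance is defined by
\begin{equation}\label{eq:inst}
\phi_i(x)=\xi_i+\psi(x),\qquad
\psi(x)=\frac x4+\sum_{k=0}^{K-1}\sum_{m=0}^{2R^k}u_{k,m}\,h_k\,\Lambda\Big(\frac{x}{\ell_k}-m\Big).
\end{equation}

\begin{lem}\label{lem:inst}
\textbf{(Hard instances)} Every instance \eqref{eq:inst} belongs to $\F$. The solution is a $C^1$ function of the parameters, and
\begin{equation}\label{eq:dx}
0\le\frac{\partial x^\star}{\partial\xi_j}\le\frac2n,\qquad
0\le\frac{\partial x^\star}{\partial u_{k,m}}\le2h_k\one_{J_{k,m}},\qquad
\sum_m\frac{\partial x^\star}{\partial u_{k,m}}\ge h_k ,
\end{equation}
where $J_{k,m}=\{|x^\star-m\ell_k|<\ell_k\}$. Whether $J_{k,m}$ occurs does not depend on $u_{k,m}$.
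\end{lem}

\begin{proof}
The function $\Lambda$ is $C^1$. At $x=(m+z)\ell_k$ with $z\in[0,1]$, level $k$ of the sum equals
\[
h_k\big(u_{k,m}\cos^2(\pi z/2)+u_{k,m+1}\sin^2(\pi z/2)\big),
\]
where missing coefficients are zero. This lies in $[0,h_k]$, and its derivative in $x$ has modulus at most $\pi/(16K)$. Hence $0\le\psi'\le1/2$ and $0\le\psi(x)-x/4\le1/8$. It follows that the instance is in $\F$, and that the solution of $x^\star=\frac1n\sum_i\xi_i+\psi(x^\star)$ lies in $[0,3/2]$. Implicit differentiation gives
\[
\frac{\partial x^\star}{\partial\xi_j}=\frac{1}{n(1-\psi'(x^\star))},\qquad
\frac{\partial x^\star}{\partial u_{k,m}}=\frac{h_k\Lambda(x^\star/\ell_k-m)}{1-\psi'(x^\star)} .
\]
Since $\sum_m\Lambda(x/\ell_k-m)=1$ on $[0,2]$, this proves \eqref{eq:dx}. Finally, $J_{k,m}$ occurs exactly when $\bar f'((m-1)\ell_k)<0<\bar f'((m+1)\ell_k)$, and neither value depends on $u_{k,m}$.
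\end{proof}

Fix a deterministic monotone method and put $b=\lambda/8$. Call round $\tau$ and its messages \emph{coarse} if $b_\tau\le b$, and \emph{fine} otherwise. Let $S$ be the number of fine rounds.

In order to differentiate, we smooth the quantizers. For small $\eta>0$, replace each $\Q$ by a nondecreasing $C^1$ function $\Q^\eta$ that equals $\Q[a]$ on $[a-\eta,a+\eta]$ for every discontinuity $a$ of $\Q$, and agrees with $\Q$ at distance at least $2\eta$ from the discontinuities. Its derivative vanishes outside the \emph{ramps} $(a-2\eta,a-\eta)$ and $(a+\eta,a+2\eta)$. Let $E$ be the event that, in the smoothed run, the input of some quantizer producing a coarse message lies on a ramp.

\begin{lem}\label{lem:smooth}
\textbf{(Smoothing)} As $\eta\to0$, both $\Pr(E)$ and the probability that smoothing changes the output tend to zero.
\end{lem}

\begin{proof}
Any fixed number $z$ satisfies $\Q^\eta[z]=\Q[z]$ and lies on no ramp once $\eta$ is small enough. For a fixed instance, apply this to the finitely many quantizer inputs of the original run. By induction along the instructions, for small $\eta$ the two runs coincide and $E$ does not occur. Dominated convergence gives the claim.
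\end{proof}

Until the proof of Theorem~\ref{thm:main} we work with the smoothed method, with $\eta$ so small that $\Pr(E)\le R^{-K}$. Every variable is now a $C^1$ function of the parameters. We will vary one parameter at a time and use the following estimates, in which $|A|$ denotes the Lebesgue measure of a set $A$.

\begin{lem}\label{lem:line}
\textbf{(Estimates along a line)} Let $v,y,x:[0,1]\to\R$ be nondecreasing $C^1$ functions with $x'\le\sigma$. Let $0<\delta\le\ell/2$ and $I=\one\{|v-x|\le\delta\}$, and let $A\subseteq[0,1]$ be a union of at most $N$ intervals. Then
\begin{align}
\int_0^1 I\,(x'-v')&\le2\delta\,\big|\{|v-x|\le\delta+\sigma\}\big|,\label{eq:la}\\
\int_A I\,v'&\le2\delta N+\sigma|A|,\label{eq:lb}\\
\int_0^1 I\,\one\{|y-x|\le2\ell\}\,v'&\le4\delta+2\sigma\,\big|\{|y-x|\le3\ell\}\big|.\label{eq:lc}
\end{align}
\end{lem}

\begin{proof}
Let $\chi$ be $v-x$ clipped to $[-\delta,\delta]$. It is Lipschitz, and almost everywhere
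\begin{equation}\label{eq:chi}
Iv'=\chi'+Ix' .
\end{equation}
The left side of \eqref{eq:la} is therefore $\chi(0)-\chi(1)\le2\delta$. If it is positive, then $(v-x)(0)>-\delta$ and $(v-x)(1)<\delta$. Since $(v-x)'\ge-\sigma$, we then have $|v-x|\le\delta+\sigma$ on all of $[0,1]$. This proves \eqref{eq:la}. Integrating \eqref{eq:chi} over each component of $A$ proves \eqref{eq:lb}.

For \eqref{eq:lc}, put $e=y-x$, $\omega=|\{|e|\le3\ell\}|$ and $g=\min\{1,\max\{0,3-|e|/\ell\}\}$. Since $y'\ge0$, we have $|e'|\le y'+x'\le e'+2\sigma$. Hence
\[
\int_0^1|g'|\le\frac1\ell\int_0^1\one\{2\ell<|e|<3\ell\}\,(e'+2\sigma)\le2+\frac{2\sigma\omega}{\ell}.
\]
Here the term containing $e'$ is at most $2$ by a change of variables, because $\{z:2\ell<|z|<3\ell\}$ has length $2\ell$. By \eqref{eq:chi} and integration by parts, the left side of \eqref{eq:lc} is at most
\[
\int_0^1 gIv'=\int_0^1g\chi'+\int_0^1gIx'\le2\delta+\delta\int_0^1|g'|+\sigma\omega\le4\delta+2\sigma\omega .\qedhere
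\]
\end{proof}

Inequality \eqref{eq:lc} is the key step. It shows that an accurate variable $v$ cannot concentrate its sensitivity on the rare instances in which a query $y$ is close to the solution. The reason is that the query is itself monotone.

For a variable $v$, let $i(v)$ be the node that creates it and let $c(v)$ be the number of fine rounds completed before its creation. We may assume that every query is a fresh copy, made just before it is used. For a query $y$, write
\[
y\prec v\quad\text{if}\quad c(y)+\operatorname{dist}(i(y),i(v))\le c(v).
\]
For the output we set $c(\hat x)=S+r$ and declare $y\prec\hat x$ for every query $y$. Finally, let
\[
P_k(v)=\Pr\big(|v-x^\star|\le3\ell_k\big).
\]

\begin{lem}\label{lem:scale}
\textbf{(Progress by one scale)} For every variable $v$, including the output, and every $0\le k<K$,
\begin{equation}\label{eq:scale}
P_{k+1}(v)\le\frac{96K}{R}P_k(v)+\frac4n\sum_{y\prec v}P_k(y)+\frac{26\,q\,n^22^b}{R^{k+1}} .
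\end{equation}
\end{lem}

\begin{proof}
Write $\ell=\ell_k$, $h=h_k$, $u_m=u_{k,m}$ and $J_m=J_{k,m}$. Put $\delta=3\ell_{k+1}\le\ell/2$ and $I=\one\{|v-x^\star|\le\delta\}$.

\emph{Sensitivities.} For a query $y$, let $A_y$ be the derivative of $v$ with respect to an additive perturbation of the answer to $y$. By the chain rule, $A_y$ is a sum of products of partial derivatives of instructions, one product for each dependence path from this answer to $v$. All factors are nonnegative, so $A_y\ge0$. Moreover,
\begin{equation}\label{eq:chain}
\frac{\partial v}{\partial\xi_j}=\sum_{y:\,i(y)=j}A_y,\qquad
\frac{\partial v}{\partial u_m}=h\sum_yA_y\,\Lambda(y/\ell-m).
\end{equation}
In particular, every variable is nondecreasing in every parameter, and $A_y\le\partial v/\partial\xi_{i(y)}$.

Outside $E$, a path through a coarse message contributes zero. Any other path crosses at most one edge per fine round. Thus, outside $E$, we have $A_y=0$ unless $y\prec v$. Also $\sum_m\one_{J_m}\Lambda(y/\ell-m)\le\one\{|y-x^\star|\le2\ell\}$. Together with \eqref{eq:chain}, these facts give
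\begin{equation}\label{eq:dom}
\frac1h\sum_m\one_{J_m}\frac{\partial v}{\partial u_m}
\le\sum_{y\prec v}\one\{|y-x^\star|\le2\ell\}\frac{\partial v}{\partial\xi_{i(y)}}
+\one_E\sum_{j=1}^n\frac{\partial v}{\partial\xi_j}.
\end{equation}

\emph{Varying a bump.} Fix all parameters except $u_m$. By Lemma~\ref{lem:inst}, $\one_{J_m}$ is constant on this line, and \eqref{eq:la} applies with $\sigma=2h$. Since $\delta+2h\le3\ell$, averaging over the other parameters yields
\[
\E\Big[I\one_{J_m}\frac{\partial x^\star}{\partial u_m}\Big]
\le\E\Big[I\one_{J_m}\frac{\partial v}{\partial u_m}\Big]+2\delta\Pr\big(J_m,\ |v-x^\star|\le3\ell\big).
\]
At most two of the events $J_m$ occur at once. Summing over $m$, using \eqref{eq:dx} and dividing by $h$, we get
\begin{equation}\label{eq:step1}
P_{k+1}(v)\le\frac{4\delta}{h}P_k(v)+\E\Big[\frac Ih\sum_m\one_{J_m}\frac{\partial v}{\partial u_m}\Big],
\qquad\text{where }\frac{4\delta}h=\frac{96K}{R}.
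\end{equation}

\emph{Varying one node.} Fix all parameters except $\xi_j$, and take $\sigma=2/n$. For each query $y$ of node $j$, \eqref{eq:lc} gives
\[
\E\Big[I\,\one\{|y-x^\star|\le2\ell\}\frac{\partial v}{\partial\xi_j}\Big]\le4\delta+\frac4nP_k(y).
\]
There are at most $nq$ coarse messages, and their quantizers have at most $N=2nq2^b$ ramps in total. Each quantizer input is nondecreasing in $\xi_j$, so $E$ meets the line in at most $N$ intervals. By \eqref{eq:lb},
\[
\E\Big[I\,\one_E\frac{\partial v}{\partial\xi_j}\Big]\le2\delta N+\frac2n\Pr(E).
\]
Insert \eqref{eq:dom} and these two bounds into \eqref{eq:step1}. As there are at most $nq$ queries, the terms that do not involve $P_k$ sum to at most
\[
4\delta nq+2\delta nN+2\Pr(E)\le\big(12nq+12n^2q2^b+2\big)R^{-(k+1)},
\]
which proves \eqref{eq:scale}.
\end{proof}

Lemma~\ref{lem:scale} says that accuracy at one scale must be supported by many queries that were accurate at the previous scale, and that only fine rounds can deliver their answers. We now iterate it.

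\begin{thm}\label{thm:main}
\textbf{(Many rounds with long messages)} Suppose Assumption~\ref{as:size} holds. If a monotone method, possibly randomized, solves $\F$ to accuracy $\eps$, then the number $S$ of rounds with $b_\tau>\lambda/8$ satisfies
\[
S\ \ge\ r\Big(\frac{\lambda}{4\log R}-2\Big).
\]
\end{thm}

\begin{proof}
Consider first a smoothed deterministic method. We show by induction on $k$ that
\begin{equation}\label{eq:ind}
P_k(v)\le n^22^b\,R^{\,c(v)/r-k/2}\qquad\text{for all $v$ and }0\le k\le K .
\end{equation}
For $k=0$ the right side is at least one. Assume \eqref{eq:ind} for some $k<K$, fix $v$, and call the right side $U$.

Split the queries $y\prec v$ into two groups. Those with $c(y)\le c(v)-r$ number at most $nq$, and each has $P_k(y)\le U/R$. If $v=\hat x$, there are no others. Otherwise, the remaining ones are made at distance less than $r$ from $i(v)$. They number at most $nq/R$, and each has $P_k(y)\le U$. The last term of \eqref{eq:scale} is at most $26qU/R$. Since $K\le q$,
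\[
P_{k+1}(v)\le\frac{96K+8q+26q}{R}\,U\le\frac{130q}{R}\,U\le\frac{U}{\sqrt R}.
\]
This completes the induction.

Apply \eqref{eq:ind} to $\hat x$ with $k=K$. We have $\eps\le R^{-K}\le R\eps$ and $n^22^b\le\eps^{-1/4}$, so
\[
\Pr\big(|\hat x-x^\star|\le\eps\big)\le\eps^{1/4}R^{\,S/r+3/2}.
\]
By Lemma~\ref{lem:smooth}, the same bound holds without smoothing. By averaging over the seed, it holds for randomized methods. If the method solves $\F$ to accuracy $\eps$, the left side is at least $1/2\ge R^{-1/2}$. Hence $\eps^{-1/4}\le R^{S/r+2}$, and taking logarithms proves the theorem.
\end{proof}

\begin{cor}\label{cor:bits}
\textbf{(Bit cost)} Fix $d\ge2$ and $a\ge3$, and let $\eps$ be small enough. Consider any network of maximum degree at most $d$ with $\lambda^{5a}\le n\le\eps^{-1/16}$. A monotone method that solves $\F$ to accuracy $\eps$ with at most $\lambda^a$ queries per node has
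\[
T=\Omega\Big(\frac{\lambda\log n}{\log\lambda}\Big),\qquad
B=\Omega\Big(\frac{\lambda^2\log n}{\log\lambda}\Big),
\]
with constants depending only on $d$ and $a$. For $\lambda^{15}\le n\le\eps^{-1/16}$, both bounds hold for NEAR-DGD+Q \eqref{eq:near} with monotone quantizers, whatever its number of iterations.
\end{cor}

\begin{proof}
If $T>\lambda^a$, both bounds are immediate, because $B\ge T$ and $\log n\le\lambda$. Otherwise take $q=\lceil\lambda^a\rceil$ and $r=\lfloor\frac12\log_dn\rfloor$. For small $\eps$ we have $r\ge1$ and $R\le\lambda^{5a/2}\le\sqrt n$. At most $d^r\le\sqrt n\le n/R$ nodes lie at distance less than $r$ from any node. Theorem~\ref{thm:main} applies, and $T\ge S$ and $B\ge S\lambda/8$.

For NEAR-DGD+Q take $a=3$. Each node makes at most $T$ queries, so the same two cases cover every schedule.
\end{proof}

For $n=\lfloor\eps^{-1/16}\rfloor$, Corollary~\ref{cor:bits} gives $B=\Omega(\lambda^3/\log\lambda)$, even on expanders. The bound for NEAR-DGD+Q holds in every dimension, by placing the hard instance in one coordinate of a separable problem. It also holds for every $\kappa\ge2$, because $\F$ is contained in the class with $\mu=1/2$ and $L=\kappa/2$. The proof needs only $\alpha_k\le1$, so for $\kappa\ge4$ it covers all steplengths in $[0,2/L]$.

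\section{Upper Bound Constructions}\label{sec:upper}

We first show that the factor $\log n$ in Corollary~\ref{cor:bits} cannot be replaced by $\lambda$ on small networks. In fact, the number of consensus steps need not grow at all. We use the quantizers to amplify very short gradient steps into steps of sign descent. The analysis of sign descent below is a routine variant of that in \cite{KNS}. The use of known weights to recover a sum in finitely many rounds is borrowed from finite-time consensus \cite{SH}.

Let $p$, $\mu$ and $L$ be arbitrary, and suppose that $\|\nabla f_i(0)\|\le G$ for all $i$, where $G>0$. Put
\[
M=\lceil12p\kappa\rceil,\qquad s_k=\frac GL\,2^{-\lfloor k/M\rfloor}.
\]

\begin{lem}\label{lem:sign}
\textbf{(Inexact sign descent)} Let $\theta_0=0$ and $\theta_{k+1}=\theta_k+s_k\sigma_k$, where $\sigma_k\in\{-1,1\}^p$. Suppose that $\sigma_{k,l}=-\sign\partial_l\bar f(\theta_k)$ whenever $|\partial_l\bar f(\theta_k)|>Ls_k/4$. Then $\|\theta_k-x^\star\|\le6p\kappa s_k$.
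\end{lem}

\begin{proof}
Let $F_k=\bar f(\theta_k)-\bar f(x^\star)$, $g_k=\nabla\bar f(\theta_k)$ and $U_k=2p^2L^2s_k^2/\mu$. The hypothesis gives $\sigma_k^Tg_k\le-\|g_k\|_1+pLs_k/2$. By smoothness,
\[
F_{k+1}\le F_k-s_k\|g_k\|+pLs_k^2 .
\]
If $F_k\ge U_k$, then $\|g_k\|\ge\sqrt{2\mu F_k}\ge2pLs_k$. Since $pLs_k^2=U_k/(2p\kappa)$, in all cases
\[
F_{k+1}\le\max\{F_k-U_k/(2p\kappa),\ 2U_k\}.
\]
On each block of $M$ steps, $U_k$ has a constant value $U$. If the block starts with $F\le8U$, then $F$ never exceeds $8U$ and ends at most at $2U$, which is eight times the next value of $U_k$. As $F_0\le G^2/(2\mu)\le8U_0$, we get $F_k\le8U_k$ for all $k$. Therefore $\|\theta_k-x^\star\|^2\le2F_k/\mu\le32p^2\kappa^2s_k^2$.
\end{proof}

\begin{thm}\label{thm:fixed}
\textbf{($R$-linear convergence with a fixed number of consensus steps)} For every network there are deterministic monotone quantizers, depending on $\W,p,\mu,L$ and $G$, such that NEAR-DGD+Q with $\mathbf x_0=0$, $t(k)=2D+1$ and $\alpha_k=s_k/(16p\kappa G)$ satisfies
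\[
\|x_{i,k}-x^\star\|\le\frac{6pG}{\mu}\,2^{-\lfloor k/M\rfloor}\qquad\text{for all $i$ and $k$.}
\]
The quantizers of iteration $k$ have $O\big(k/M+\log(2p\kappa)+D\log(1/w_{\min})\big)$ bits.
\end{thm}

\begin{proof}
Note that $\alpha_k\le1/L$. We show by induction that all nodes start iteration $k$ at a common point $\theta_k$ generated as in Lemma~\ref{lem:sign}. The error bound then follows from that lemma.

Applied to the first $k$ steps, the lemma gives $\|\theta_k\|\le Y:=7pG/\mu$, and so $\|\nabla f_i(\theta_k)\|\le8p\kappa G$. Write $s=s_k$. Every earlier $s_j$ is an integer multiple of $s$, so the coordinates of $\theta_k$ lie in
\[
\Gamma=(s_0+\dots+s_{k-1}+2s\mathbb Z)\cap[-Y,Y].
\]
Given a nondecreasing map $\rho:[-s,s)\to[-s,s]$ with finitely many values, define
\[
\Q[c+z]=c+\rho(z)\qquad(c\in\Gamma,\ -s\le z<s),
\]
and extend $\Q$ by its extreme values. This quantizer is monotone, and it does not depend on $\theta_k$.

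Fix a coordinate $l$ and let $c=\theta_{k,l}$. After the gradient step, node $j$ holds $c+z_j$, with \emph{offset} $z_j=-\alpha_k\partial_lf_j(\theta_k)\in[-s/2,s/2]$. A round with maps $\rho_j$ replaces each offset $z_i$ by $\sum_jw_{ij}\rho_j(z_j)$. Put
\[
\gamma=\min_j(\W^D)_{1j}\ge w_{\min}^D,\qquad \nu=\frac{\alpha_k\gamma Ls}{4D},
\]
and let $[\,\cdot\,]_\nu$ denote rounding toward zero to a multiple of $\nu$. We use the following maps. They keep all offsets in $[-s/2,s/2]$ until the last round.

\emph{Rounds $1$ to $D$.} In round $1$ take $\rho_j(z)=[\gamma z/(\W^D)_{1j}]_\nu$, and in the others take $\rho_j(z)=[z]_\nu$. Afterwards, the offset of node $1$ is within $D\nu$ of $-\alpha_k\gamma n\,\partial_l\bar f(\theta_k)$. Let $\sigma=1$ if this offset is nonnegative, and $\sigma=-1$ otherwise. By the choice of $\nu$, the sign $\sigma$ meets the hypothesis of Lemma~\ref{lem:sign}.

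\emph{Rounds $D+1$ to $2D$.} In round $D+1$, node $1$ maps nonnegative offsets to $s/2$ and negative ones to $-s/2$, and the other nodes use $\rho_j=0$. In the remaining rounds take $\rho_j(z)=(s/2)\sign z$, with $\sign0=0$. After round $D+a$, the offsets within distance $a$ of node $1$ have sign $\sigma$ and all others are zero.

\emph{Round $2D+1$.} Take $\rho_j(z)=s\sign z$. Every node now holds $c+s\sigma$, which completes the induction.

Each quantizer has at most $(Y/s+1)(2s/\nu+3)$ values. Since $Y/s=7p\kappa\,2^{\lfloor k/M\rfloor}$ and $s/\nu=64Dp\kappa\,2^{\lfloor k/M\rfloor}/\gamma$, the bit count follows.
\end{proof}

On $\F$, Theorem~\ref{thm:fixed} gives $B=O(\lambda^2)$ for any fixed network, in place of the $O(\lambda^3)$ of \cite{BIW}. On expanders with $n\le1/\eps$ it gives $B=O(\lambda^2\log n)$. This is within a factor $O(\log\lambda)$ of Corollary~\ref{cor:bits} for every $n$ covered there.

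Quantization is essential in this theorem. Suppose that $\mu<L$ and $\beta>0$, and run \eqref{eq:near} from $\mathbf x_0=0$ with fixed $t$ and exact communication. Take $f_i(x)=\frac\mu2(x-a_i)^2$, where the mean $\bar a$ is nonzero and $\W^t(\mathbf a-\bar a\one)\ne0$. If all local estimates converged $R$-linearly to $x^\star=\bar a$, the identity $\mathbf x_{k+1}-\W^t\mathbf x_k=-\alpha_k\W^t\nabla\mathbf f(\mathbf x_k)$ would force $\sum_k\alpha_k<\infty$. But then $\bar x_k-\bar a=-\bar a\prod_{j<k}(1-\alpha_j\mu)$ does not tend to zero.

We next show that the denominator $\log\lambda$ cannot be removed for general monotone methods. The construction is a multiway search, arranged so that each comparison is a monotone operation.

\begin{thm}\label{thm:search}
\textbf{(Tightness for monotone methods)} On every network with $n\le1/\eps$, a deterministic monotone method solves $\F$ to accuracy $\eps$ with $O(D\lambda/\log(D+1))$ rounds and queries per node, and with messages of $O(\lambda)$ bits.

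Consequently, fix $0<c\le1/16$ and consider expanders with $\eps^{-c}\le n\le\eps^{-1/16}$. Among monotone methods with at most $\lambda^3$ queries per node, the optimal number of rounds is $\Theta(\lambda^2/\log\lambda)$ and the optimal bit cost is $\Theta(\lambda^3/\log\lambda)$.
\end{thm}

\begin{proof}
Let $m=D+1$. At the start of a phase, all nodes hold $\theta\in-4+\ell\mathbb Z$ such that $[\theta,\theta+\ell]\subseteq[-4,4]$ and $x^\star$ is within $\eps/2$ of this interval. Initially $\theta=-4$ and $\ell=8$.

For $l=1,\dots,m-1$, each node evaluates $\phi_i$ at $\theta_l=\theta+l\ell/m$ and rounds the answer toward zero to a multiple of $\eps/4$. The answers lie in $[-4,4]$. They are summed along a breadth-first tree, in which a node of depth $a\ge1$ sends its $l$th partial sum in round $D-a+l$ of the phase. This takes fewer than $2D$ rounds. The partial sums pass unchanged through a uniform quantizer with $O(\log(n/\eps))=O(\lambda)$ bits.

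The root obtains averages $\Phi_l\in[-4,4]$ with $|\Phi_l-\theta_l+\bar f'(\theta_l)|\le\eps/4$. Thus $\Phi_l\ge\theta_l$ implies $x^\star\ge\theta_l-\eps/2$, and $\Phi_l<\theta_l$ implies $x^\star\le\theta_l+\eps/2$. Let $N$ be the number of indices with $\Phi_l\ge\theta_l$. If $N\ge1$, one of them is at least $N$. If $N\le m-2$, some index at most $N+1$ is not among them. Hence the invariant holds for $\theta^+=\theta+N\ell/m$ and $\ell^+=\ell/m$.

It remains to compute $\theta^+$ monotonically. The quantity
\[
y_l=\theta+\frac{\ell}{16}\Big(\Phi_l-\theta-\frac{l\ell}{m}\Big)
\]
is nondecreasing in $\theta$ and $\Phi_l$, and $|y_l-\theta|\le\ell/2$. Let $\Q$ return the first point of $-4+\ell\mathbb Z$ strictly above its argument, with saturation outside $[-8,8]$. Then $\Q[y_l]=\theta+\ell\,\one\{\Phi_l\ge\theta_l\}$, so $\theta^+=\frac1m(\theta+\sum_l\Q[y_l])$. The root sends $\theta^+$ down the tree in $D$ rounds of $O(\lambda)$ bits.

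After $O(\lambda/\log m)$ phases we have $\ell\le\eps/2$, and we output $\theta$. The second claim follows from $D=\Theta(\lambda)$ and Corollary~\ref{cor:bits}.
\end{proof}

Finally, the monotonicity of the quantizers cannot be dropped from Corollary~\ref{cor:bits}. We simulate gradient tracking \cite{DS} by storing its state in the low-order digits of the iterates.

\begin{thm}\label{thm:nonmono}
\textbf{(Non-monotone quantizers)} Consider $d$-regular expanders with $n\le1/\eps$ and all positive weights equal to $1/(d+1)$. For small $\eps$ there are quantizers, not required to be monotone, with which NEAR-DGD+Q with $t(k)=1$ solves $\F$ to accuracy $\eps$ using $T=O(\lambda)$ and $B=O(\lambda^2)$.
\end{thm}

\begin{proof}
Fix an integer constant $c\ge1$ with $\beta^c\le1/32$. Starting from $\mathbf z_0=0$ and $\mathbf s_0=\mathbf g_0$, consider
\[
\mathbf z_{k+1}=\W^c(\mathbf z_k-\mathbf s_k),\qquad
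\mathbf g_k=\nabla\mathbf f(\mathbf z_k),\qquad
\mathbf s_{k+1}=\W^c(\mathbf s_k+\mathbf g_{k+1}-\mathbf g_k).
\]
Store all numbers as multiples of $\nu=\eps^2$, and allow an entrywise error $O(\nu)$ in each assignment. Let $e_k=|\bar z_k-x^\star|$, and let $X_k$ and $Y_k$ be the root-mean-square deviations of $\mathbf z_k$ and $\mathbf s_k$ from their averages. We have $\bar s_k=\bar g_k+O(k\nu)$. Hence, up to additive errors $O((k+1)\nu)$,
\begin{gather*}
e_{k+1}\le\frac{e_k}2+X_k,\qquad X_{k+1}\le\frac{X_k+Y_k}{32},\\
Y_{k+1}\le\frac{Y_k+e_k+X_k+e_{k+1}+X_{k+1}}{32}\le\frac{2e_k+3X_k+2Y_k}{32}.
\end{gather*}
Thus $V_k=e_k+4X_k+4Y_k$ satisfies $V_0=O(1)$ and $V_{k+1}\le\frac34V_k+O((k+1)\nu)$. After $O(\lambda)$ steps of $2c$ rounds each, $e_k\le\eps/2$. All stored numbers are $O(\sqrt n)$. The state of node $j$ can therefore be coded as an integer $0\le\sigma_j<H$, where $\log H=O(\lambda)$.

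Give each node a color $c_j\in\{1,\dots,d^2+1\}$ so that the colors in every closed neighborhood are distinct; a greedy choice does this. Let $a_j\in\nu\mathbb Z$ be the entry that node $j$ contributes to the current multiplication by $\W$, regarded as part of its state. Its quantizer outputs
\[
a_j+\nu\,\sigma_jH^{-c_j}.
\]
After the round, $x_i$ is within $\nu$ of $(\W\mathbf a)_i$. It lies on a grid of mesh $\nu H^{-d^2-1}/(d+1)$, and the base-$H$ digits of the fractional part of $(d+1)x_i/\nu$ contain the states of $i$ and its neighbors.

Choose a constant steplength $\alpha\in(0,1]$ so small that a gradient step moves $x_i$ by less than half the mesh. From its input $x_i-\alpha f_i'(x_i)$, the next quantizer can then recover $x_i$, those states, and $f_i'(x_i)$. It computes the new state and outputs its code. When the round completes $\mathbf z_{k+1}$, the value $f_i'(x_i)$ supplies the entry of $\mathbf g_{k+1}$ with error $O(\nu)$. The first gradient step, from $\mathbf x_0=0$, supplies $\mathbf g_0$. On inputs that never occur, the quantizer outputs an arbitrary code.

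Each quantizer has at most $H$ values. We stop after the round that completes the last $\mathbf z_k$. At that point $|\bar x-x^\star|\le e_k+O(\nu)\le\eps$.
\end{proof}

\section{Final Remarks}\label{sec:final}

In the worst case over expanders, the $O(\log^3(1/\eps))$ bit cost of NEAR-DGD+Q is within a factor $O(\log\log(1/\eps))$ of the best that predetermined schedules, steplengths in $[0,1/L]$ and monotone quantizers can achieve. Memory and nonlinear processing do not remove this barrier as long as they preserve order and use polylogarithmically many gradients. The situation resembles Godunov's theorem \cite{God}, in which monotonicity limits the accuracy of linear difference schemes.

Several questions remain. For NEAR-DGD+Q itself, our bounds differ by a factor $\log\log(1/\eps)$; Theorem~\ref{thm:search} shows that a sharper lower bound would have to use more than monotonicity. The lower bound is asymptotic, its constants are not optimized, and it does not cover $n>\eps^{-1/16}$ or methods designed only for quadratics. It concerns the cost $B$, so a method whose nodes are mostly silent may transmit fewer bits per node. We also do not claim that Theorem~\ref{thm:nonmono} is optimal.

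\end{document}
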